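# A Simple Greedy Algorithm for All-or-Nothing Generalized Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *all-or-nothing generalized assignment problem* (AGAP), groups of items are packed into $m$ bins, no bin may hold two items of one group, and a group yields utility only when it is packed in full. Adany et al. obtained a $(19+\varepsilon)$-approximation for bins of equal capacity and groups of at most $m/2$ items, using submodular maximization over a matroid of exponential size.

We give a short, elementary proof of their theorem, and improve the ratio to $14$ under the same assumptions. The algorithm is deterministic. It selects groups greedily while keeping one price for each bin, and its only subroutine is bipartite matching. For equal capacities and groups of at most $(1-\delta)m$ items, where $0<\delta\le 1/2$, the same proof gives the ratio $2+6/\delta$.

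## 1 Introduction

A broadcaster is paid for an advertising campaign only if all of its ads are aired, and two ads of one campaign should not share a commercial break. Adany et al. [1] modeled the choice and scheduling of campaigns as the following problem, in which ads are items, campaigns are groups and breaks are bins.

An instance of AGAP has bins $[m]=\{1,\dots,m\}$, each with a capacity, and a set of items partitioned into $n$ nonempty groups. Item $\ell$ has a size $s_\ell>0$ and a utility $a_{\ell j}\ge 0$ for each bin $j$. A *packing* places some of the items in bins, each in one bin. It is *admissible* if no capacity is exceeded and no bin holds two items of the same group. A group is *satisfied* if all of its items are placed. The *utility* of a packing is the sum of $a_{\ell j}$ over the items $\ell$ of satisfied groups, where $j$ is the bin of $\ell$.

We write $OPT$ for the largest utility of an admissible packing. An $r$-approximation algorithm returns an admissible packing of utility at least $OPT/r$.

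### 1.1 Our Results

The main theorem of Adany et al. [1, Theorem 2.4] gives a polynomial-time approximation with ratio $12(1+\varepsilon)\frac{e}{e-1}$, for any $0<\varepsilon<1$, when the bins have equal capacities and each group has at most $m/2$ items. This ratio exceeds $18.9$. In Section 2 we prove the theorem with ratio $14$, under the same two assumptions. In Section 3 we change one constant to obtain the ratio $2+6/\delta$ for equal capacities and groups of at most $(1-\delta)m$ items, where $0<\delta\le1/2$.

The only outside result we use is that a maximum-weight matching in a bipartite graph with rational weights can be found in polynomial time [5].

**Technical Contribution** The proof in [1] defines a submodular function through fractional knapsack problems. It converts a bound on the total size into a laminar matroid, by rounding group sizes and enumerating size profiles. It then adapts the continuous greedy algorithm and pipage rounding to an exponential ground set. (With the ordinary greedy algorithm, its ratio is $24+\varepsilon$.) The resulting solution is pruned, and then repaired in three steps.

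We replace the submodular function by one price per bin. A single greedy loop then chooses both the groups and their tentative bins, and stops before their total size exceeds $m/4$. The prices bound $OPT$ from above. They also bound from below the combined utility of two packings, which differ by exchanging the roles of two halves of the bins. No relaxation, size classes, enumeration, matroid or fractional rounding is needed.

### 1.2 Related Work

The closest work is [1], and we know of no other proof of its main theorem. We keep its outline: select groups of total size at most $m/4$, pack them, and compare the result with the best single group. We also take three devices from it. These are evaluating a group by a matching, splitting an overfull bin into one item and the rest, and repacking large items into empty bins and small items into lightly loaded ones.

Sarpatwar, Schieber and Shachnai [9] round a configuration LP to obtain a constant ratio for AGAP with time windows, provided that groups are small relative to their windows. Kulik et al. [6] study the variant in which items of one group may share a bin. They give a 6-approximation for unit bins and groups of total size at most $m/2$, using submodular maximization and LP rounding.

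Our price update is a form of the local-ratio technique of Bar-Noy et al. [2], which Cohen, Katzir and Raz [3] applied to the generalized assignment problem. Recording the weight reductions as potentials, and letting the most recent elements pay for them as in Lemma 2.2, is familiar from the streaming matching algorithms of Paz and Schwartzman [8] and Levin and Wajc [7]. Selecting by gain per unit size, with the best single element as a fallback, is the classical knapsack rule, used for example by Khuller, Moss and Naor [4]. Our contribution is to combine these ideas with the two complementary packings into a direct proof for AGAP.

## 2 Approximation Algorithm for AGAP

Throughout this section the bins have equal capacities and every group has at most $m/2$ items. We scale the capacity to $1$ and discard any group containing an item of size greater than $1$. We write $s(\cdot)$ for the total size of a set of items or of groups.

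A *matching* for a group $G$ is a set of pairs $(\ell,j)\in G\times[m]$ in which no item and no bin is repeated. It need not cover $G$. Let $A$ be the largest value of $\sum_{(\ell,j)\in M}a_{\ell j}$ over all groups and all their matchings $M$. Any matching for $G$ extends to an admissible packing of $G$, by putting the unmatched items in distinct unused bins. Hence $n$ matching computations give a packing of utility at least $A$.

The algorithm has two phases.

**Selection Phase** We choose a set $S$ of groups with $s(S)\le m/4$, along with bin prices whose sum $\Phi$ satisfies $OPT\le 5\Phi+4A$.

**Filling Phase** We pack all groups of $S$ in two ways, whose utilities add up to at least $\Phi$.

### 2.1 Selection phase

Each bin $j$ has a price $\phi_j$ per unit of size, and a list $L_j$ of items tentatively assigned to it. The *gain* of a group $G$ at the current prices is
$$
g(G)=\max_{M}\sum_{(\ell,j)\in M}\bigl(a_{\ell j}-s_\ell\,\phi_j\bigr),
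$$
where $M$ ranges over the matchings for $G$. This is a maximum-weight matching problem.

> **Algorithm 1** Selection
>
> 1. Set $S=\emptyset$. For every bin $j$, set $\phi_j=0$ and let $L_j$ be empty.
> 2. While some group is not in $S$:
>    - (a) Choose $G\notin S$ maximizing $g(G)/s(G)$, and a matching $M$ attaining $g(G)$.
>    - (b) If $s(S)+s(G)>m/4$, stop.
>    - (c) Add $G$ to $S$. For each $(\ell,j)\in M$, append $\ell$ to $L_j$ and increase $\phi_j$ by $a_{\ell j}-s_\ell\,\phi_j$.

A maximum-weight matching contains no pair of negative weight. Therefore prices never fall and gains never rise. Also, $0\le g(G)\le A$ at all times. From now on $S$, $L_j$, $\phi_j$ and $g(\cdot)$ denote the values at termination, and $\Phi=\sum_j\phi_j$.

**Lemma 2.1** $OPT\le 5\Phi+4A$.

**Proof:** For $G\in S$, let $g_G$ be the gain of $G$ when it was selected. Selecting $G$ raised the sum of the prices by $g_G$, so $\sum_{G\in S}g_G=\Phi$.

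If the algorithm stopped in Step 2(b) at a group $G^*$, let $\rho=g(G^*)/s(G^*)$. Otherwise all groups are in $S$, and we let $\rho=0$. By the greedy choice, and because gains never rise,
$$
g(G)\le\rho\, s(G)\quad\text{for } G\notin S,
\qquad
g_G\ge\max\{g(G),\,\rho\, s(G)\}\quad\text{for } G\in S. \tag{1}
$$
In particular, $\rho\, s(S)\le\Phi$.

Let $O$ be the set of groups satisfied by an optimal packing. This packing places each $G\in O$ by a matching, so the utility of $G$ is at most $g(G)$ plus the charges $s_\ell\phi_j$ for its items. The charges in bin $j$ add up to at most $\phi_j$, since the bin holds size at most $1$. Using $s(O)\le m$ and then (1), we get
$$
\begin{aligned}
OPT&\le \Phi+\sum_{G\in O}g(G)
\le \Phi+\rho m+\sum_{G\in O}\bigl(g(G)-\rho\, s(G)\bigr)\\
&\le \Phi+\rho m+\sum_{G\in S}\bigl(g_G-\rho\, s(G)\bigr)
=2\Phi+\rho\,\bigl(m-s(S)\bigr).
\end{aligned}\tag{2}
$$
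If $\rho=0$ we are done. Otherwise $m<4\,s(S)+4\,s(G^*)$ by the stopping rule, and so
$$
\rho\,\bigl(m-s(S)\bigr)\le 3\rho\, s(S)+4g(G^*)\le 3\Phi+4A. \qquad ∎
$$

### 2.2 Filling phase

For each bin $j$, let $B_j$ be the longest suffix of $L_j$ of total size at most $1$. If $B_j\neq L_j$, let $b_j$ be the item just before $B_j$. Let $K_j$ consist of $B_j$ together with $b_j$, when $b_j$ exists. Thus $s(K_j)>1$ if $b_j$ exists, and $K_j=L_j$ otherwise.

We first show that these most recent items pay for the price of the bin.

**Lemma 2.2** *For every bin $j$, we have $\sum_{\ell\in K_j}a_{\ell j}\ge\phi_j$.*

**Proof:** If $L_j$ is empty then $\phi_j=0$. Otherwise, let $\phi'$ be the price of bin $j$ just before the first item of $K_j$ was appended. Prices never fall, so each $\ell\in K_j$ raised the price by at most $a_{\ell j}-s_\ell\phi'$. Hence
$$
\phi_j\le\sum_{\ell\in K_j}a_{\ell j}+\bigl(1-s(K_j)\bigr)\phi'.
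$$
The last term is at most zero, because either $s(K_j)>1$, or $K_j=L_j$ and $\phi'=0$. ∎

The next procedure keeps $b_j$ in half of the bins and $B_j$ in the other half.

> **Algorithm 2** Fill$(H)$, for a set $H$ of at least $\lfloor m/2\rfloor$ bins
>
> 1. For each $j\in H$, put $b_j$ in bin $j$, if it exists. For each $j\notin H$, put $B_j$ in bin $j$.
> 2. Take the remaining items of the groups in $S$ in non-increasing order of size. Put each in any bin that has room for it and holds no item of its group.

**Lemma 2.3** *Fill$(H)$ produces an admissible packing that satisfies every group in $S$.*

**Proof:** The lists are disjoint, and no list contains two items of one group, so Step 1 is admissible. We show that Step 2 always finds a bin.

Call an item of a group in $S$ *large* if its size exceeds $1/2$, and *special* if it is large or is one of the items $b_j$. When $b_j$ exists, $K_j$ has size greater than $1$ and contains at most two special items, namely $b_j$ and at most one large item of $B_j$. Any special item outside these disjoint sets has size greater than $1/2$. The number of special items is therefore at most $2s(S)\le m/2$. Being an integer, it is at most $|H|$.

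Suppose that the next item is large. Step 2 has so far inserted only large items, so every nonempty bin of $H$ holds a special item. The next item is itself special and is not yet packed. Hence some bin of $H$ is empty, and can take it.

Suppose that the next item has size at most $1/2$. At most $2s(S)\le m/2$ bins have load greater than $1/2$, and fewer than $m/2$ bins hold another item of its group. Some bin is of neither kind, and can take it. ∎

The complete algorithm runs Algorithm 1 and lets $H=\{1,\dots,\lfloor m/2\rfloor\}$. It returns the best of three packings: Fill$(H)$, Fill$([m]\setminus H)$, and the single-group packing of utility at least $A$.

**Theorem 2.4** *AGAP with equal bin capacities and at most $m/2$ items in each group has a deterministic polynomial-time $14$-approximation algorithm.*

**Proof:** Let $V$ be the utility of the output. By Lemma 2.3, both calls to Fill satisfy all groups in $S$. For each bin $j$, one call puts $B_j$ in bin $j$, and the other puts $b_j$ there if it exists. Utilities are non-negative, so by Lemma 2.2 the two packings have combined utility at least
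$$
\sum_j\sum_{\ell\in K_j}a_{\ell j}\ge\Phi .
$$
Thus $\Phi\le 2V$. Since also $A\le V$, Lemma 2.1 gives $OPT\le 10V+4V=14V$.

The algorithm computes $O(n^2)$ matchings. Each price undergoes at most $n$ updates of the form $\phi_j\leftarrow(1-s_\ell)\phi_j+a_{\ell j}$. If $D$ is a common denominator of the sizes and utilities, every price is therefore an integer multiple of $D^{-n}$, and is at most the sum of all utilities. So all numbers have polynomial length, and the running time is polynomial. ∎

Since $14<12\frac{e}{e-1}$, this implies the main theorem of [1] for every $0<\varepsilon<1$.

## 3 Approximating Instances with Larger Groups

The bound of $m/2$ on the number of items in a group was needed only in the last case of Lemma 2.3; elsewhere a bound of $m$ suffices. It can be relaxed by selecting groups of smaller total size.

**Theorem 3.1** *Let $0<\delta\le1/2$. AGAP with equal bin capacities and at most $(1-\delta)m$ items in each group has a deterministic polynomial-time $(2+6/\delta)$-approximation algorithm.*

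**Proof:** Replace $m/4$ by $\delta m/2$ in Algorithm 1. Inequalities (1) and (2) and Lemma 2.2 are unaffected. If $\rho>0$, the stopping rule now gives $m<\frac{2}{\delta}\bigl(s(S)+s(G^*)\bigr)$. So in all cases (2) yields
$$
OPT\le\Bigl(1+\frac2\delta\Bigr)\Phi+\frac2\delta\,A .
$$

Lemma 2.3 still holds. There are at most $2s(S)\le\delta m\le m/2$ special items, which settles the case of a large item. For any other item, at most $\delta m$ bins have load greater than $1/2$, and fewer than $(1-\delta)m$ bins hold an item of its group.

As before, the output has utility $V\ge\max\{\Phi/2,A\}$. Hence $OPT\le(2+6/\delta)V$. ∎
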